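# Spherical symmetry without monotonicity in the Calculus of Variations. The case of large mass

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — In 1984 P. L. Lions asked whether the minima of an internal energy plus a radial attractive interaction are spherically symmetric when the kernel is not monotone. We prove that, in dimension $N\ge3$, they are symmetric for all large masses. The kernel is any nonnegative radial function of $W^{1,1}$ with a finite first moment. The internal energy is $t^m$ with $m>2$, or belongs to a wider class having a saturation density. Symmetry may fail for small masses, for $m\le2$, or if only the moments of order less than one are finite. The main tool is a Riesz rearrangement inequality for two sets and an arbitrary nonnegative radial kernel of bounded range. It holds for $N\ge3$ as soon as one of the sets is large compared with that range.

**RÉSUMÉ.** — Pour $N\ge3$, une énergie interne $t^m$, $m>2$, et un noyau radial positif de $W^{1,1}$ de premier moment fini, nous montrons que les minima de grande masse sont à symétrie sphérique. La preuve repose sur une inégalité de Riesz sans monotonie, valable pour les grands ensembles.

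*Key-words:* symmetry of minima, rearrangement inequalities, concentration-compactness, calibrations.

## INTRODUCTION

The concentration-compactness principle of P. L. Lions [12] produces minima without using symmetry, and for this reason it says nothing about their shape. Its first application was the problem

$$
I_\lambda=\inf\Big\{\mathscr E(u)\ /\ u\ge0,\ \int_{\mathbb R^N}u=\lambda\Big\},\qquad 
\mathscr E(u)=\int j(u)-\frac12\iint u(x)u(y)f(x-y)\,dx\,dy, \tag{1}
$$

where $j$ is convex and $f\ge0$. A minimum exists under the condition

$$
I_\lambda<I_\alpha+I_{\lambda-\alpha}\qquad\forall\alpha\in\,]0,\lambda[. \tag{S.2}
$$

In [12, Remark II.2], Lions asks whether every minimum is then spherically symmetric up to a translation, $f$ being of course radial.

If $f$ is decreasing, the answer is positive by the strict Riesz inequality of Lieb [11]; see [4] for stationary states. Other positive results use reflections and a special form of $\hat f$ (Lopes and Mariş [14]), or convexity (Carrillo and Shu [5]). In the other direction, Shu [16] constructed attractive-repulsive interactions, without internal energy, whose minima are not radial. For large masses one expects a nearly round drop, as in the related model studied in [3]. But approximate roundness does not give exact symmetry.

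We prove here that *for $N\ge3$ and large mass, monotonicity is not needed*. If $j(t)=t^m$ with $m>2$, and if $f\not\equiv0$ is any nonnegative radial function of $W^{1,1}$ with $\int|z|f<\infty$, then for large $\lambda$ condition (S.2) holds and every minimum is exactly radial. This is shown in section II, for a more general class of $j$. In section III we show that the restrictions on $\lambda$ and $m$ cannot be removed, and that the order of the moment cannot be lowered. We do not treat $N=2$ or kernels changing sign, and our threshold on $\lambda$ is not explicit.

We first prove, in section I, a rearrangement inequality. *For $N\ge3$, among all pairs of sets of given volumes, concentric balls have the largest measure of pairs of points at distance exactly $r$, provided one of the volumes exceeds $C_Nr^N$.* The case of two equal sets is the grasshopper problem. Goulko and Kent [10] proved that the disc is never optimal in the plane, so $N\ge3$ is necessary for this inequality. Numerical and linearized evidence for the ball in $\mathbb R^3$ is given in [13]. To rearrange functions one needs sets of different volumes, and the difficulty is to obtain a threshold independent of the difference of their radii.

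This inequality does not apply to the highest level sets of a minimum $u$, which are small. We therefore replace the Schwarz symmetrization $u^*$ by a *tilted rearrangement* $(u+\zeta)^*-\zeta$, where $\zeta$ is a small radial decreasing function. The tilt allows the convexity of $j$ to pay for the small level sets.

Several ingredients come from earlier work. Calibrations of nonlocal perimeters are due to Cabré [2] and Pagliari [15]. The reduction to a spectral gap on the sphere goes back to Fuglede [7], and was used by Christ [6] for the classical Riesz inequality. Our remainder term is modelled on that of Fusco and Julin [8]. Planar interfaces for nonnegative kernels were studied by Alberti and Bellettini [1]. We also use the classical path method for Poincaré inequalities and Maz'ya's dyadic truncation.

## I. THE REARRANGEMENT INEQUALITY

### I.1. Notations and main result

Throughout, $N\ge3$, $B_s=\{|x|<s\}$, $\hat x=x/|x|$, and $\sigma$ is the uniform probability on the unit sphere $S$. Under $\sigma$, the coordinate $z_1$ has the bounded density $c_N(1-z_1^2)^{(N-3)/2}$. The notation $\asymp$ means equality up to bounded factors.

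If $0<|G|<\infty$, we denote by $G^*=B_{R_G}$ the ball of the same measure. We set

$$
J_r(A,E)=\int_E\sigma\{z\,/\,y-rz\in A\}\,dy,\qquad \Delta_r(A,E)=J_r(A^*,E^*)-J_r(A,E).
$$

Both are symmetric in $A,E$. The distance of $G$ to $G^*$ is measured by

$$
T_r(G)=\int\frac{1_{G^*}-1_G}{r+|x|}\,dx=\int_{G\triangle G^*}\Big|\frac1{r+|x|}-\frac1{r+R_G}\Big|dx\le CR_G^{N-1}.
$$

We also need a centre which is insensitive to remote parts of $G$. Let $\Gamma(x)=|x|^2/2$ for $|x|\le2$ and $\Gamma(x)=2|x|-2$ otherwise. Let $c_G$ be a minimum point of the convex function

$$c\mapsto\int_G\big[\Gamma((x-c)/R_G)-\Gamma(x/R_G)\big]dx.$$

If $G$ differs from a ball by a small fraction of its measure, this function is uniformly convex near the centre of the ball. Hence $c_G$ is then unique, it is the usual centre when $G$ is a ball, and two sets close to the same ball satisfy

$$
|c_G-c_{G'}|\le CR_G^{1-N}|G\triangle G'|. \tag{2}
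$$

**THEOREM I.1.** — *Let $N\ge3$. There exist $\Lambda,C$, depending only on $N$, such that the following holds whenever $\max(R_A,R_E)\ge\Lambda r$.*

*i) $\Delta_r(A,E)\ge0$. If $|R_A-R_E|<r$, equality holds only when $A,E$ are concentric balls, up to null sets.*

*ii) If $|R_A-R_E|\le r/2$, then*

$$
R_A^{N-3}\min(R_A,|c_A-c_E|)^2\le \frac Cr\Delta_r(A,E),\qquad 
T_r(A)\le \frac Cr\Delta_r(A,E)+CR_A^{N-3}|c_A|^2 .
$$

Integrating over distances and levels, we obtain:

**COROLLARY I.1.** — *Let $N\ge3$, and let $f\ge0$ be radial and supported in $B_r$. Let $u,v\ge0$ have level sets of finite measure, and assume that $u$ attains its essential supremum on a set of measure at least $|B_{\Lambda r}|$. Then*

$$\iint u(x)f(x-y)v(y)\,dx\,dy\le\iint u^*(x)f(x-y)v^*(y)\,dx\,dy .$$

**REMARK I.1.** — The kernel is not rearranged on the right-hand side. ∎

### I.2. The calibration identity

By symmetry and scaling we assume $R_A=1\le R_E$; we will prove the estimate of $T_r$ for both sets. If $R_E\ge1+r$, then $J_r(A^*,E^*)=|A|$ and there is nothing to prove. We thus assume that $R_E<1+r$ and that $r$ is small. Set

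$$
\tau=\frac{R_E^2+r^2-1}{2rR_E}\in\,]0,1[,\qquad \delta=1-\tau,\qquad p=\sigma\{z_1>\tau\}<\frac12,\qquad \gamma=\int_{z_1>\tau}z_1\,d\sigma .
$$

Then $p\asymp\gamma\asymp\delta^{(N-1)/2}$. *All constants in section I are independent of $\tau$.*

The function $\varrho(s)=(s^2+r^2-2r\tau s)^{1/2}$ is increasing for $s\ge r$, and $\varrho(R_E)=1$. Writing $x=y-rz$, we have

$$
z\cdot\hat y=\tau+\frac{\varrho(|y|)^2-|x|^2}{2r|y|}. \tag{3}
$$

For $u,v\in L^1$ let

$$
F(u,v)=\frac1{\gamma r}\iint\big[(1-p)(u(x)-v(y))^++p\,(v(y)-u(x))^+\big]d\sigma(z)\,dy .
$$

Then $D:=\Delta_r(A,E)/(\gamma r)$ equals $F(1_A,1_E)-F(1_{A^*},1_{E^*})$.

Let $\theta(y,z)\in[0,1]$ satisfy $\int\theta\,d\sigma=p$ for all $y$. The identity $(1-p)t^++pt^-=(\theta-p)t+(1-\theta)t^++\theta t^-$ gives

$$
F(u,v)=\int uH_\theta+X_\theta(u,v), \tag{4}
$$

where

$$
H_\theta(x)=\frac1{\gamma r}\int[\theta(x+rz,z)-p]\,d\sigma,
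$$

$$
X_\theta(u,v)=\frac1{\gamma r}\iint\big[(1-\theta)(u(x)-v(y))^++\theta\,(v(y)-u(x))^+\big]d\sigma\,dy\ \ge0 .
$$

Fix a smooth, radial, nondecreasing function $\xi$, equal to $0$ for $|y|\le\frac18$, to $\frac12$ for $\frac14\le|y|\le\frac12$, and to $1$ for $|y|\ge\frac34$. To a unit vector field $n$ we associate

$$\theta=\xi(y)1_{\{z\cdot n(y)>\tau\}}+(1-\xi(y))p.$$

**LEMMA I.1.** — *Let $n$ depend on a real parameter $\eta$, with bounded derivatives of all orders in $(y,\eta)$ for $|y|\ge\frac1{10}$. Then $H_\theta=\operatorname{div}(\xi n)+O(r)$, in the $C^2$ norm with respect to $(x,\eta)$.*

*Proof.* — Choose locally a smooth field of rotations $\mathcal R(y,\eta)$ with $\mathcal Re_1=n$. For $z\in S$, the image of the measure $\xi\,dy$ under $y\mapsto y-r\mathcal Rz$ has density $\xi+r\operatorname{div}(\xi\mathcal Rz)+O(r^2)$, in $C^2$. We integrate over $z_1>\tau$. The first term of $\theta$ thus contributes $p\xi+\gamma r\operatorname{div}(\xi n)+O(pr^2)$ to $\int\theta(x+rz,z)d\sigma$. The second contributes $p(1-\xi)+O(pr^2)$. ∎

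From now on $u=1_A$, $v=1_E$, $w=1_A-1_{A^*}$, and $H,X$ correspond to $n=\hat y$. By (3), $X_\theta$ vanishes for the pair $A^*,E^*$. Hence

$$
F(1_{A^*},1_{E^*})=\int_{B_1}H=|S|+O(r),\qquad X=D+\int w\,(H(1)-H). \tag{5}
$$

Here $H$ is radial and bounded in $C^2$, and $H'(1)=-(N-1)+O(r)$. We put

$$\mathfrak m(G)=\int_{G\triangle G^*}\min\big(\big||x|-R_G\big|,1\big)\,dx.$$

Then $|G\triangle G^*|^2\le C\mathfrak m(G)\le CT_r(G)$ for $R_G\asymp1$, and (5) gives

$$
X\le D+C\mathfrak m(A). \tag{6}
$$

Let us see what $X$ controls near the origin. For $|y|\le\frac12$, both $\theta$ and $1-\theta$ are at least $p/2$. Therefore

$$
\int_{B_{1/2}}\int|u(y-rz)-v(y)|\,d\sigma\,dy\le CrX. \tag{7}
$$

If $z,z'$ are independent with law $\sigma$, the density of $z-z'$ is bounded below on $B_1$. So the mean over $h\in B_r$ of $\|u(\cdot+h)-u\|_{L^1(B_{2/5})}$ is at most $CrX$. A mollification $g$ of $1-u$ at scale $r$ thus satisfies

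$$
\int_{B_{2/5}}\Big(|\nabla g|+\frac1r|g-(1-u)|\Big)\le CX. \tag{8}
$$

### I.3. The chain lemma

We call a pair $x=y-rz$, $y$, with $|y|\ge\frac14$, an *inversion* in the two following cases:

- $|x|<\varrho(|y|)$, $x\notin A$ and $y\in E$;
- $|x|>\varrho(|y|)$, $x\in A$ and $y\notin E$.

Let $Y(I)$ be the $d\sigma\,dy$ measure of the inversions with $\varrho(|y|)\in I$, divided by $\gamma r$. Then $Y(\mathbb R)\le2X$.

Given $\beta>0$, consider a uniformly distributed pair $\omega,\omega'\in S$ at angle $\alpha$. Let $d(s,s')$ be the supremum, over $0\le\alpha\le\beta/s$, of the probability that $s\omega\notin A$ and $s'\omega'\in A$.

**LEMMA I.2.** — *There exist $\beta_0,C$, depending only on $N$, with the following property. If $\beta\le\beta_0$, $r\le r(\beta)$, $0<t\le\beta$, and $I\subset[\frac13,\infty[$ is an interval, then*

$$\int_I d(s,s+t)\,s^{N-1}ds\le C\,\frac{\beta^2}{t}\,Y(I+[0,t]).$$

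*Proof.* — A pair $x,y$ at distance $r$ is determined up to a rotation by $s=|x|$ and $q=\varrho(|y|)$. Let $e(s,q)$ be the probability that a random rotation of this pair is an inversion.

We only use pairs with $-r/2\le q-s\le\delta r/2$. By (3), $z\cdot\hat y=\tau+(1+O(r))(q-s)/r$. Since $N\ge3$, the density of $z_1$ at this value is at least $c\delta^{(N-3)/2}\ge c'\gamma/\delta$. Thus, integrating over such pairs,

$$
\iint_{q\in I'}e(s,q)\,q^{N-1}ds\,dq\le C\delta r^2\,Y(I'). \tag{9}
$$

Moreover the angle between $x$ and $y$ is comparable to $\frac rs\big(\delta+\frac{s-q}r\big)^{1/2}$.

Let $K$ be a large constant and let $k$ be the least integer with $k^2r^2\delta+krt\ge K^2\beta^2$. Put $\kappa=t/(kr)$. For small $r$ we have

$$K^2\beta^2\le k^2r^2(\delta+\kappa)\le4K^2\beta^2.$$

Since $t\le\beta$, we get $K^2\kappa^2\le1+\kappa$. Hence $\kappa\le\frac12$ and $k\ge\beta/r$.

Let $s_i=s+i\kappa r$ and $0<h<\frac r2\min(\kappa,\delta)$. We look for a chain $x_0,y_0,x_1,\dots,y_{k-1},x_k$ of points at consecutive distances $r$, with $|x_i|=s_i$ and $\varrho(|y_i|)=s_i+h$.

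These conditions prescribe the $2k$ consecutive angles. Half of them are comparable to $\frac rs\sqrt\delta$ and the others to $\frac rs\sqrt{\delta+\kappa}$. Their sum lies between $\beta/s$ and $\pi$ if $K$ is large and $\beta_0$ small, and each is a small fraction of the sum. A spherical polygon with these sides can be stretched along a great circle. Since $N\ge3$, it can also be deformed continuously into a closed triangle. So the angle between $x_0$ and $x_k$ can be given any value in $[0,\beta/s]$.

Rotate the chain at random. If $x_0\notin A$ and $x_k\in A$, one of its links is an inversion. Therefore

$$d(s,s+t)\le\sum_{i<k}\big[e(s_i,s_i+h)+e(s_{i+1},s_i+h)\big].$$

We integrate in $s$, average in $h$ and use (9). The resulting factor in front of $Y(I+[0,t])$ is at most

$$\frac{Ckr\delta}{\min(\kappa,\delta)}\le\frac{Ckr(\delta+\kappa)}{\kappa}=\frac{Ck^2r^2(\delta+\kappa)}t\le\frac{C\beta^2}t .\qquad∎$$

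### I.4. Proof of Theorem I.1

Translate both sets so that $c_A=0$. We claim that there exist $\varepsilon_0,C$ such that

$$
r\le\varepsilon_0,\quad D\le\varepsilon_0\quad\Longrightarrow\quad \mathfrak m(A)+X\le CD. \tag{10}
$$

If not, there is a sequence of pairs, indexed by $i$, with $r\le1/i$, $D\le1/i$ and $D<(\mathfrak m(A)+X)/i$. Put $\eta^2=\mathfrak m(A)$. By (6),

$$
\eta>0,\qquad X\le C\eta^2,\qquad D\le o(\eta^2). \tag{11}
$$

*Step 1: $\eta$ goes to $0$.*

By (5), $F(u,v)\le|S|+o(1)$, and so $\iint|u(x)-v(y)|d\sigma\,dy\le Cr$. The argument following (7), together with the triangle inequality, gives $\|u(\cdot+h)-u\|_1\le C(r+|h|)$ for all $h$. Let $\bar u,\bar v$ be the mollifications of $u,v$ at scale $\sqrt r$. Then

$$\|\bar u-u\|_1\le C\sqrt r,\qquad \int\sup_{|h|\le r}|\nabla^2\bar u(y+h)|\,dy\le C/\sqrt r .$$

By convexity, $F(u,v)\ge F(\bar u,\bar v)$. Apply (4) with $\theta(y,\cdot)$ the indicator of a cap of measure $p$ centred in the direction of $-\nabla\bar u(y)$. Taylor's formula yields

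$$F(\bar u,\bar v)\ge\frac1{\gamma r}\iint(\theta-p)\,\bar u(y-rz)\,d\sigma\,dy\ge\int|\nabla\bar u|-C\sqrt r .$$

By the coarea formula, some level set $G$ of $\bar u$ satisfies $|G\triangle A|=o(1)$ and $\operatorname{Per}G\le|S|+o(1)$.

We recall from [9] that $\min_c|G\triangle(c+G^*)|^2\le C(\operatorname{Per}G-\operatorname{Per}G^*)$ when $R_G\asymp1$. Hence $A$ is within $o(1)$ of a unit ball. By (2), the centre of this ball is $o(1)$, so $\eta\to0$.

*Step 2: The moment $\mathfrak m(A)$ concentrates at distance $O(\eta)$ from $S$.*

Fix a small $\beta$ and let $M\eta\le t_0\le\beta$. Let $x'\in A$ with $|x'|\ge1+2t_0$. Choose $t$ uniformly in $[t_0/2,t_0]$. Then choose $x$ with $|x|=|x'|-t$, uniformly among the directions within angle $\beta/|x|$ of $x'$.

The law of $x$ has density at most $C/(t_0\beta^{N-1})$, and $|A\setminus B_{1+t_0}|\le\eta^2/t_0$. So, if $M=M(\beta)$ is large, $x\notin A$ with probability at least $\frac12$. The same argument, moving outwards, applies to the points $x\notin A$ with $\frac13\le|x|\le1-2t_0$. By Lemma I.2,

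$$\int_{|x|\in I}|w|\le C\frac{\beta^2}{t_0}\,Y(I+[-t_0,t_0])$$

for every interval $I\subset[\frac13,\infty[$ at distance at least $2t_0$ from $1$.

We use this with $t_0=\beta$ where $||x|-1|\ge2\beta$. We also use it on the layers $2t_0\le||x|-1|\le4t_0$, for all $t_0=2^{-l}\beta\ge M\eta$. The enlarged layers have bounded overlap.

There remains the ball $B_{1/3}$. For $\frac14<s<\frac12$, the sets $\{g>s\}\cap B_{2/5}$ have measure $o(1)$. The relative isoperimetric inequality, the coarea formula and (8) then give $|B_{2/5}\setminus A|=o(1)X$. Altogether,

$$
\limsup\ \eta^{-2}\int_{||x|-1|\ge4M\eta}|w|\,\min\big(\big||x|-1\big|,1\big)\le C\beta, \tag{12}
$$

with $C$ independent of $\beta$.

*Step 3: The limit is a graph.*

Along a subsequence, $1_A((1+\eta s)\omega)$ converges weakly-$*$ to a function $U(s,\omega)\in[0,1]$, locally on $\mathbb R\times S$.

Apply Lemma I.2 with $\eta t$ in place of $t$. Average over $t\in[t_1,t_2]$, where $t_1>0$, and over the pairs $\omega,\omega'$ at angle less than $\beta/2$. Tensor products pass to the weak limit. So, by (11), the corresponding average of

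$$\int_{-k}^k(1-U(s,\omega))\,U(s+t,\omega')\,ds$$

is at most $C\beta^2/t_1$, for every $k$. Letting $\beta\to0$, we find that $(1-U(s,\omega))U(s',\omega)=0$ for almost all $\omega$ and $s<s'$. Thus $U=1_{\{s<h(\omega)\}}$ for some function $h$.

From (12) and $\mathfrak m(A)=\eta^2$ we get $\frac12\int_Sh^2=1$. We also get $\eta^{-1}\int w\phi\to\int_Sh\phi$ for every bounded continuous $\phi$. Taking $\phi=1$ and $\phi=\nabla\Gamma$, we see that $h$ is orthogonal to the spherical harmonics of degrees $0$ and $1$. Finally (5), (11) and (12) give

$$
\limsup X/\eta^2\le N-1. \tag{13}
$$

*Step 4: A second calibration.*

Let $\phi\in C^\infty(S)$ and $Z(y)=\chi(|y|)\nabla_S\phi(\hat y)$, where $\chi\in C_c^\infty(]\frac34,2[)$ equals $1$ near $1$. Let $H_\eta$ correspond to the field $n=(\hat y-\eta Z)/|\hat y-\eta Z|$. By (4), $\int_AH+X\ge\int_AH_\eta$, that is

$$X\ge\int w\,(H_\eta-H)+\int_{B_1}(H_\eta-H).$$

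By Lemma I.1, $H_\eta-H=-\eta\operatorname{div}Z+O(\eta^2+\eta r)$. Since $\|w\|_1\le C\eta$, the first integral equals $-\eta^2\int_Sh\,\Delta_S\phi+o(\eta^2)$.

By (4) and (5), the function $\eta\mapsto\int_{B_1}H_\eta$ is maximal at $0$, so its derivative vanishes there. By Lemma I.1 it equals $\int_S(1+\eta^2|\nabla_S\phi|^2)^{-1/2}+O(r)$ in $C^2$. Consequently

$$\liminf X/\eta^2\ge-\int_Sh\,\Delta_S\phi-\frac12\int_S|\nabla_S\phi|^2 .$$

Take for $\phi$ the partial sums of the expansion of $h$ in spherical harmonics. The eigenvalues of $-\Delta_S$ which occur are at least $2N$. Hence $\liminf X/\eta^2\ge N\int_S h^2=2N$. This contradicts (13), and (10) is proved.

*Step 5: Conclusion.*

By (10), $D\ge0$. If $D=0$, then $A=B_1$. The function $y\mapsto\sigma\{y-rz\in B_1\}$ is radially nonincreasing, and strictly decreasing near $|y|=R_E$. So $E=E^*$, which proves i).

In case ii) we have $\tau\le\frac12+r$, so $\gamma\asymp1$. The left-hand sides in ii) are bounded, so we may assume that $D$ is small and use (10).

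Hardy's inequality in $W^{1,1}(B_{2/5})$ and (8) give the following bound for $G=A$, and then (7) gives it for $G=E$:

$$
\int_{B_{1/3}\setminus G}\frac{dx}{r+|x-c|}\le C(X+\mathfrak m(A))\le CD\qquad\forall c\in\mathbb R^N. \tag{14}
$$

Next let $y\in E\triangle E^*$ with $|y|\ge\frac13$, and put $t=\min(|\varrho(|y|)-1|,1)$. Consider the points $x=y-rz$ whose modulus lies between $\varrho(|y|)$ and $1$, within $\min(t,r)/8$ of $\varrho(|y|)$. The corresponding $z$ have measure $\asymp\min(t/r,1)$.

Each such $x$ either forms an inversion with $y$ or belongs to $A\triangle A^*$. In addition $\min(||x|-1|,1)\asymp t$, and for fixed $x$ the admissible $z$ have measure at most $C\min(t/r,1)$. Multiplying by $\max(t,r)$, integrating, and adding (14), we obtain

$$\mathfrak m(E)\le C(X+\mathfrak m(A))\le CD.$$

By (2), $|c_E|^2\le CD$. This is the first inequality of ii).

Finally, let $G=A$ or $E$ and $|c|\le\frac1{10}$. Then

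$$\mathfrak m(G-c)\le\mathfrak m(G)+|c|\,|G\triangle G^*|+C|c|^2\le C(D+|c|^2).$$

Moreover $T_r(G-c)$ is at most $C\mathfrak m(G-c)$ plus the integral in (14). So $T_r(G-c)\le C(D+|c-c_G|^2)$, and this is trivial for $|c|>\frac1{10}$. Undoing the translation gives the second inequality. ∎

## II. SYMMETRY OF MINIMA IN $L^1$

### II.1. Setting and main result

We return to problem (1). Dividing $\mathscr E$ by a constant, we normalize $\int f=1$. We assume

$$
f\in W^{1,1}(\mathbb R^N)\text{ is radial},\qquad f\ge0,\qquad\int f=1; \tag{15}
$$

$$
\int|z|f(z)\,dz<\infty. \tag{16}
$$

The function $j\in C^1([0,\infty[)\cap C^2(]0,\infty[)$ is strictly convex, with $j(0)=j'(0)=0$. We assume that it has a *saturation density* $b>0$. By this we mean that, for some $\mu_0>0$, the function $W(t)=j(t)-\frac12t^2+\mu_0t$ satisfies

$$
\begin{cases}W>0\text{ on }]0,b[,\qquad W(b)=0,\qquad W''(b)>0,\\ W'>0\text{ on }]b,\infty[,\qquad W'(t)\to\infty\text{ as }t\to\infty.\end{cases} \tag{17}
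$$

This holds for $j(t)=\kappa t^m$ with any $\kappa>0$ and $m>2$. Indeed $\kappa t^{m-1}-t/2$ is strictly convex, and one takes for $-\mu_0$ its minimum.

**THEOREM II.1.** — *Let $N\ge3$ and assume (15)–(17). There exists $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, condition (S.2) holds, problem (1) has a minimum, and every minimum is spherically symmetric up to a translation.*

We recall what we use from [12, §§ II.1–II.2]. Assume that $f\ge0$ lies in $L^p$ with $1<p<\infty$. Assume that $j\ge0$ is strictly convex, with $j(t)/t\to0$ at $0$ and $j(t)t^{-1-1/p}\to\infty$ at infinity. Then:

- $I_\lambda$ is finite, nonpositive and sub-additive, and $\int j(u_n)$ is bounded along minimizing sequences.
- If $I_\lambda<0$, a subsequence of any minimizing sequence keeps a fixed positive mass in translates of a fixed ball.
- Condition (S.2) implies the existence of a minimum.
- If $j(\theta t)\le\theta^2j(t)$ for all $\theta\ge1$, then (S.2) is equivalent to $I_\lambda<0$.

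Under (15) and (17) these assumptions hold with $p=N/(N-1)$. We will also use the identity

$$
\mathscr F(u):=\mathscr E(u)+\mu_0\int u=\int W(u)+\frac14\iint f(x-y)(u(x)-u(y))^2\,dx\,dy. \tag{18}
$$

It implies $\int(f*u-u)^2\le4\mathscr F(u)$. Testing with $b$ times the indicator of a ball, we find that $I_\lambda+\mu_0\lambda$ is $o(\lambda)$ as $\lambda\to\infty$. Under (16) it is $O(\lambda^{1-1/N})$.

### II.2. Two lemmas

**LEMMA II.1.** — *Assume (15) and (17). If $I_\alpha<0$ and $I_\beta<0$, then $I_{\alpha+\beta}<I_\alpha+I_\beta$. Moreover (S.2) holds for all large $\lambda$.*

*Proof.* — Take minimizing sequences $u_n,v_n$ for $I_\alpha,I_\beta$. After translations and extraction, they converge weakly in $L^2$ to nonzero limits $u,v$. Let $v_n^h=v_n(\cdot-h)$ and $w_n=u_n-v_n^h$. By sub-additivity,

$$I_{\alpha+\beta}\le\mathscr E(u_n\vee v_n^h)+\mathscr E(u_n\wedge v_n^h)=\mathscr E(u_n)+\mathscr E(v_n)-\int w_n^+\,(f*w_n^-).$$

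Convolution by $f$ is locally compact on $L^2$, and the weak limits of $w_n^\pm$ dominate $(u-v^h)^\pm$. Thus, for every $h$,

$$I_\alpha+I_\beta-I_{\alpha+\beta}\ge\int(u-v^h)^+\,f*(u-v^h)^-.$$

The integral in $h$ of the right-hand side is

$$\int f(z)\iint(u(x)-v(y))^+\,(v(y+z)-u(x+z))^+\,dx\,dy\,dz .$$

It is positive. Indeed, for small $t>0$ and every $z\ne0$, the sets $\{u(x)>t\ge u(x+z)\}$ and $\{v(y)\le t<v(y+z)\}$ have positive measure. This proves the first statement.

Now let $\lambda=\alpha+\beta$ be large, with $\alpha\ge\beta$, so that $I_\alpha<0$. The only remaining case is $I_\beta=0$, and then $\beta$ is bounded. Let $u$ be an almost minimum for $I_\alpha$ and fix a small $\epsilon$. Since $\mathscr F(u)=o(\alpha)$, the set $G=\{|u-b|<\epsilon,\ |f*u-u|<\epsilon\}$ has measure at least $c\alpha$. Since $j'(b)-b=-\mu_0$, adding $\beta1_G/|G|$ to $u$ lowers $\mathscr E$ by at least $\mu_0\beta/2$. Hence $I_\lambda<I_\alpha$. ∎

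The second lemma replaces Theorem I.1 for small sets and for long distances. Let $\nu$ be the law of $|z|$ under $f\,dz$. Put

$$Q_G(s)=|G^*\cap B_s|-|G\cap B_s|\ge0,$$

so that $\int\phi(|x|)(1_G-1_{G^*})dx=\int_0^\infty\phi'Q_G\,ds$. In particular

$$T(G):=T_1(G)=\int_0^\infty Q_G(s)(1+s)^{-2}ds.$$

For $|x|=s$, let $P_r(s,t)=\sigma\{z\,/\,|x+rz|<s+t\}$. Set $k_r=\partial_sP_r$ and $K=\int k_r\,d\nu(r)$.

**LEMMA II.2.** — *For all $A,E$ and $r>0$, with $t=R_E-R_A$,*

$$
\Delta_r(A,E)\ge-\int_0^\infty k_r(s,t)Q_A(s)\,ds-\int_0^\infty k_r(s,-t)Q_E(s)\,ds. \tag{19}
$$

*We have $k_r\ge0$, and $k_r(s,t)=0$ if $r\le|t|$. Under (15) and (16),*

$$
K(s,t)=\int_{|y|=s+t}f(x-y)(1-\hat x\cdot\hat y)\,dS(y), \tag{20}
$$

*and the supremum and the total variation of $K(s,\cdot)$ are bounded independently of $s$. Finally, there is a bounded function $\varpi$, tending to $0$ at infinity, such that*

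$$
\int_{r>l}k_r(s,t)\,d\nu(r)\le\varpi(l)(1+s)^{-2}\qquad\forall\, l\ge0. \tag{21}
$$

*Proof.* — We have

$$1_A(x)1_E(y)\le1_A(x)1_{\{|y|<|x|+t\}}+1_E(y)1_{\{|y|\ge|x|+t\}},$$

with equality for $A^*,E^*$. Integrating gives (19).

If $r\le|t|$, then $P_r$ is constant in $s$. Otherwise $P_r=\sigma\{z_1<\frac tr-\frac{r^2-t^2}{2rs}\}$, so that $0\le k_r\le Cr/s^2$. This gives (21) for $s\ge1$.

Differentiating $\int_{|y|<s+t}f(x-y)dy$ in $s$ gives (20). By the trace inequality outside a ball, $K(s,t)\le2\int_{|z|\ge t^+}|\nabla f|$. The variation of $K$ in $t$ is at most

$$2\|\nabla f\|_1+2(N-1)\int f(x-y)|y|^{-1}dy\le4\|\nabla f\|_1,$$

by Hardy's inequality. If $s\le1$, the distances $r>l$ contribute to (20) only when $t\ge l-2$. This completes the proof of (21). ∎

### II.3. Proof of Theorem II.1

Condition (S.2) and existence follow from Lemma II.1. Consider any sequence of minima $u$ with $\lambda\to\infty$. It is enough to show that, along a subsequence, they are radial up to translations. Below, $o(1)$ refers to this sequence.

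*Step 1: A priori bounds.*

The Euler equation is $j'(u)=(f*u-\mu)^+$, and $\mu\ge0$ because $u\in L^1$. Hence $u\le C+f*u$. The $N$-fold convolution of $f$ is bounded, so iterating shows that $M=\|u\|_\infty$ is finite. Then $j'(M)+\mu\le M$, that is $W'(M)\le\mu_0-\mu$. In particular $M\le C$.

Multiplying the equation by $u$ gives

$$(\mu_0-\mu)\lambda=\int uW'(u)+\frac12\iint f(x-y)(u(x)-u(y))^2 .$$

On bounded intervals, $|tW'(t)|\le\epsilon t+C_\epsilon W(t)$ for every $\epsilon>0$. So $\mu\to\mu_0$, and therefore $M\le b+o(1)$. The support of $u$ is compact, since $f*u\to0$ at infinity.

On $\{0<u<\mu_0/4\}$ we have $f*u-u\ge\mu_0/2$. On $\{\mu_0/4\le u\le b-\epsilon\}$, the function $W(u)$ is bounded below. Hence $|\{0<u\le b-\epsilon\}|\le C_\epsilon\lambda^{1-1/N}$. Let $R=R_{\{u>b/2\}}$. Then $R^N\asymp\lambda$, and

$$
R_{\{u>a\}}=R+O_\epsilon(1)\qquad\text{for }0\le a\le b-\epsilon. \tag{22}
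$$

*Step 2: The tilted rearrangement.*

Fix $0<\delta\le\min(1,b/6)$ such that $j''\ge1+4\delta$ on $[b-3\delta,b+3\delta]$. Let $L$ be a large constant, fixed below, and let $\ell=L^{3/4}$. Take any origin, and $\bar R\ge2R$ such that $\operatorname{Supp}u\subset B_{\bar R}$. For $0\le\varepsilon\le\delta$ set

$$
g(s)=\frac{\varepsilon}{(L+s)^2}1_{\{s<\bar R\}},\qquad \zeta(x)=\int_{|x|}^\infty g,\qquad v=u+\zeta,\qquad\tilde u=v^*-\zeta .
$$

Since $\zeta\le v\le M+\zeta$, we have $0\le\tilde u\le M$. Also $\int\tilde u=\lambda$. The parameter $\varepsilon$ is kept fixed as $\lambda\to\infty$, and *the constants $c,C$ will not depend on $\varepsilon$*.

Write $A_a=\{v>a\}$, $\rho_a=R_{A_a}$, $Q_a=Q_{A_a}$ and $T_a=T(A_a)$, for $0<a<\|v\|_\infty$. By (22), $v^*\ge u^*\ge b-o(1)$ on $B_{7R/8}$. Hence

$$
d:=\sup_{B_{7R/8}}|\tilde u-b|\le\varepsilon+o(1),\qquad 
\Theta:=\int_{\{\rho_a<3R/4\}}\int_0^\ell Q_a(s)\,ds\,da\le C\varepsilon+o(1). \tag{23}
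$$

We choose $L$ so that, with $s=|x|<\bar R$,

$$
\int f(x-y)g(|y|)\,dy\le(1+\delta)g(s), \tag{24}
$$

$$
g(0)+\int f(x-y)\big(g(0)-g(|y|)\big)dy\le(1+2\delta)g(s)\qquad\text{if }s\le\ell. \tag{25}
$$

Inequality (25) holds for large $L$ because $\ell\to\infty$ and $\ell/L\to0$.

For (24), the distances $r=|x-y|\le\delta(L+s)/8$ contribute at most $(1+\delta/2)g(s)$. The other distances have $\nu$-measure at most $C/(L+s)$, by (16). Since $1/|y|$ is superharmonic, the mean of $g$ on any sphere centred at $x$ is at most $\varepsilon L^{-1}\min(L^{-1},s^{-1})$. These distances thus contribute at most $Cg(s)/L$, with $C$ independent of $L$.

Extend $j$ by $0$ to $\mathbb R_-$. The layer-cake formula gives

$$
\begin{aligned}\mathscr E(u)-\mathscr E(\tilde u)={}&\frac12\iiint\Delta_r(A_a,A_{a'})\,d\nu(r)\,da\,da'\\&+\iint\big[j'(a-\zeta)+f*\zeta\big](1_{A_a}-1_{A_a^*})\,dx\,da.\end{aligned} \tag{26}
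$$

Call a triple $(a,a',r)$ *good* if $\rho_a,\rho_{a'}\ge R/2$ and $r\le\sqrt R$. For good triples, $\Delta_r\ge0$ by Theorem I.1. Let $\mathscr G\ge0$ be their contribution to (26). To the other triples we apply (19).

In this way $\mathscr E(u)-\mathscr E(\tilde u)-\mathscr G$ is bounded below by an integral of $Q_a(s)$ over $s<\bar R$; note that $Q_a$ vanishes beyond $\bar R$. The coefficient of $Q_a(s)$ has three parts.

The first comes from $j'(a-\zeta)$, which is nondecreasing in $s$. It is nonnegative, and it is at least $(1+4\delta)g(s)$ if $a>b-2\delta$.

The second is

$$(f*\zeta)'(s)=-\int f(x-y)g(|y|)\,\hat x\cdot\hat y\,dy\ \ge-(1+\delta)g(s).$$

The third, denoted by $-\mathscr K_a(s)$, comes from the triples which are not good. If $\rho_a\ge3R/4$, only distances $r>\sqrt R$ contribute to it, since $k_r=0$ for $r\le|t|$. By (21), $\mathscr K_a(s)=o(1)(1+s)^{-2}$ in this case.

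If $\rho_a<3R/4$, then $a>b-2\delta$, and

$$\mathscr K_a(s)\le\int K(s,\rho-\rho_a)\,(-dv^*(\rho)).$$

The range $\rho\ge7R/8$ again contributes $o(1)(1+s)^{-2}$. On $]0,7R/8[$ the measure $-dv^*$ has mass at most $\varepsilon/L+o(1)$, and we distinguish two cases.

- If $s\ge\ell$, this range contributes at most $Cs^{-2}(\varepsilon/L+o(1))$, with $C$ independent of $L$. For large $L$ this is at most $\delta g(s)+o(1)(1+s)^{-2}$. We now fix $L$.
- If $s\le\ell$, write $-dv^*=g\,d\rho-d(\tilde u-b)$ and integrate the last term by parts. By Lemma II.2, this range contributes at most $g(0)\int f(x-y)(1-\hat x\cdot\hat y)dy+Cd$. Adding $-(f*\zeta)'(s)$ and using (25), we get at most $(1+2\delta)g(s)+Cd$.

Collecting these bounds, we obtain

$$
\begin{aligned}\mathscr E(u)-\mathscr E(\tilde u)\ge{}&\mathscr G+\frac{2\delta\varepsilon}{L^2}\int_{a>b-2\delta}T_a\,da-2\varepsilon\int_0^{b-2\delta}T_a\,da\\&-o(1)\int T_a\,da-Cd\,\Theta.\end{aligned} \tag{27}
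$$

*Step 3: The interface.*

We first take $\varepsilon=0$. Then $T_a\le CR^{N-1}$, and $\mathscr E(u)\le\mathscr E(u^*)$. So (27) gives

$$
\mathscr G=o(R^{N-1}),\qquad\mathscr E(u^*)\le I_\lambda+o(R^{N-1}). \tag{28}
$$

By Helly's theorem, $u^*(R+s)\to U(s)$ along a subsequence. The function $U$ is nonincreasing. By Step 1, $U(-\infty)=b$ and $U(s)=0$ for large $s$. Let $f_1$ be the one-dimensional marginal of $f$, and let $V=f_1*U$.

We will correct masses as follows. Suppose that a bounded sequence of densities tends to $b$ uniformly on $\{R/4<|x|<3R/4\}$. Add a constant on $\{R/3<|x|<R/2\}$, of total mass $m=o(R^N)$ and of either sign. Since $j'(b)-b=-\mu_0$, this changes $\mathscr E$ by $(-\mu_0+o(1))m$.

Let $I$ be a bounded interval and $\phi\in\{0,2b\}$. Replace $u^*$ by $u^*+\theta(\phi-u^*)$ on $\{|x|-R\in I\}$, and correct the mass. We use (28), divide by $R^{N-1}$, and let $\lambda\to\infty$, then $\theta\to0_+$. This gives

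$$\int_I(j'(U)+\mu_0-V)(\phi-U)\,ds\ge0.$$

Hence $j'(U)=(V-\mu_0)^+$, and $U$ is continuous.

Fix $r_0>0$ with $\nu([r_0,2r_0])>0$. Then $f_1>0$ on $]-r_0,r_0[$. So $V$ is strictly decreasing within distance $r_0$ of $\operatorname{Supp}dU$. By the equation, if $s\in\operatorname{Supp}dU$ then $]s-r_0,s[\,\subset\operatorname{Supp}dU$. There is thus $s_0$ such that

$$
U\text{ is strictly decreasing on }]-\infty,s_0],\qquad U(s_0)=0,\qquad V(s_0+r_0/8)<V(s_0)=\mu_0. \tag{29}
$$

In particular, $|\rho_a-\rho_{a'}|\le r_0/2$ for $a,a'$ in a fixed small interval around $b/2$. By (28), $\Delta_r(A_a,A_{a'})=o(R^{N-1})$ for one such pair and some $r\in[r_0,2r_0]$. By Theorem I.1 ii) and (22), the set $\{u>b/2\}$ differs from a ball by $o(R^N)$. We denote its centre $c_{\{u>b/2\}}$ by $x_0$.

*Step 4: Choice of the origin and control of the low levels.*

Now let $\varepsilon>0$. For $a\in[b/3,b/2]$ and any $y$, the set $\{u+\zeta(\cdot-y)>a\}$ lies between $\{u>b/2\}$ and $\{u>b/6\}$. By (2) and (22), its centre is within a constant $C_0$ of $x_0$.

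The mean of these centres over $a\in[b/3,b/2]$ is continuous in $y$, again by (2). By Brouwer's theorem, this map has a fixed point $y$ with $|y-x_0|\le C_0$. We take it as origin, $\bar R$ having been chosen large enough for all such $y$. Writing $c_a=c_{A_a}$, we now have

$$
\int_{b/3}^{b/2}c_a\,da=0. \tag{30}
$$

For $0<t<a$ we have $\{u>a\}\subset A_a\subset\{u>a-t\}\cup B_{1/t}$. Hence $v^*(R+s)\to U(s)$ as well. Put

$$R_1=R+s_0+\frac{r_0}8,\qquad R_2=R+s_0+\frac{r_0}4,\qquad a_1=v^*(R_2)=o(1),\qquad m=\int_{|x|>R_1}\tilde u .$$

Consider first the levels in $J=\,]a_1,b-2\delta]$. For them $\rho_a\le R_2$. By (29), $\rho_a-R\to U^{-1}(a)$ locally uniformly on $]0,b[$, and $U^{-1}$ is continuous with $U^{-1}(0_+)=s_0$. So there is $\kappa>0$, independent of $\varepsilon$, such that $|\rho_a-\rho_{a'}|\le r_0/2$ whenever $a,a'\in J$ and $|a-a'|\le\kappa$. By (2) and (22), the $c_a$ are bounded on $J$.

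We integrate Theorem I.1 ii) over these pairs and over $r\in[r_0,2r_0]$:

$$
R^{N-3}\iint_{\substack{a,a'\in J\\|a-a'|\le\kappa}}|c_a-c_{a'}|^2\le C\mathscr G,\qquad \int_JT_a\,da\le C\mathscr G+CR^{N-3}\int_J|c_a|^2da .
$$

Cut $J$ into equal intervals of length comparable to, and smaller than, $\kappa/2$. Comparing neighbouring intervals and using (30), we see that $\int_J|c_a|^2$ is at most a constant times the double integral. Hence $\int_JT_a\,da\le C\mathscr G$.

Consider next the levels below $a_1$, and let $a_0=\zeta(R_1)$. If $a<a_0$, then $A_a\supset\{\zeta>a\}\supset B_{R_1}$, so that $T_a\le|A_a^*\setminus\{\zeta>a\}|$. The integral of this quantity over $a<a_0$ is at most $m$.

If $a_0<a<a_1$, then $A_a\subset\{u>0\}\cup B_{R_1}$, so that $T_a\le CR^{N-1}$. On the other hand $\tilde u\ge a_1-a_0$ for $R_1<|x|<R_2$, so that $m\ge c(a_1-a_0)R^{N-1}$. Altogether,

$$
\int_0^{b-2\delta}T_a\,da\le C(\mathscr G+m). \tag{31}
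$$

Finally, the mass $m$ costs energy. By (29) and dominated convergence, $f*\tilde u\le f*v^*\le\mu_0-2c$ on $\{|x|\ge R_1\}$, for some $c>0$. Removing the part of $\tilde u$ outside $B_{R_1}$ thus increases $\mathscr E$ by at most $(\mu_0-2c)m$.

Since $\tilde u\ge u^*-\zeta$ and $\int\tilde u=\int u^*$, we have $m=O(R^{N-1})$. We may therefore restore the mass as in Step 3. As $u$ is a minimum,

$$
\mathscr E(u)\le\mathscr E(\tilde u)-cm. \tag{32}
$$

*Step 5: Conclusion.*

Combine (27), (31) and (32). For every sufficiently small $\varepsilon>0$, and for $\lambda$ large depending on $\varepsilon$, we get

$$
\varepsilon\int T_a\,da\le Cd\,\Theta. \tag{33}
$$

We use this inequality twice.

First, (23) and (33) give $\int T_a\,da\le C\varepsilon+o(1)$. For fixed $k$, we have $T_a\ge c_k|B_k\setminus A_a|$ whenever $\rho_a\ge3R/4$, hence for all $a\le b-o(1)$. Since $u\le b+o(1)$ and $\zeta\le\varepsilon$, it follows that

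$$\int_{B_k}|u-b|\le C_k\varepsilon+o(1).$$

The origin depends on $\varepsilon$, but it stays within $C_0$ of $x_0$. As $\varepsilon$ is arbitrarily small, $u(x_0+\cdot)\to b$ in $L^1_{\rm loc}$.

Now fix $\varepsilon$. On each ball $B_k$, $v-\zeta-b$ tends to $0$ in measure. Hence $v^*\ge b+\zeta-o(1)$ uniformly on bounded sets. On $B_{7R/8}\setminus B_k$ we have $\tilde u\ge b-1/k-o(1)$. Since $\tilde u\le M$, this proves that $d\to0$.

But $\Theta\le(1+\ell)^2\int T_a\,da$. So (33) forces $\int T_a\,da=0$ for large $\lambda$. Almost every level set of $v$ is then a ball centred at the origin, and $u=v-\zeta$ is radial. ∎

## III. COUNTER-EXAMPLES

Without restrictions, the answer to Lions' question is negative. The examples below rest on a comparison with a simplex, as in Shu [16].

**THEOREM III.1.** — *Let $N\ge3$ and $j(t)=t^m$. In each of the following cases there is a smooth radial $f\ge0$ for which (S.2) holds and minima exist, but no minimum is spherically symmetric about any point:*

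*i) $1<m\le2$, $f$ has compact support, and $\lambda\ge1$ is arbitrary;*

*ii) $m>2$, $f$ has compact support, and $\lambda\in\,]0,1]$ is arbitrary;*

*iii) $m>2$, $f$ satisfies (15), $\int|z|^sf<\infty$ for all $s\in[0,1[$, and $\lambda$ runs through a sequence tending to infinity.*

*Proof.* — Let $\phi$ be smooth and radial with $0\le\phi\le1$. Take $\phi=1$ for $||z|-1|\le\epsilon$ and $\phi=0$ for $||z|-1|\ge2\epsilon$.

Consider two independent points with the same radial law. If both lie in $B_{1/4}$, then $\phi(x-y)=0$. The probability that exactly one lies in $B_{1/4}$ is at most $\frac12$. If both lie outside, the conditional mean of $\phi(x-y)$ is $O(\epsilon)$, because $\hat x\cdot\hat y$ has a bounded density.

Let $G$ be the union of three balls of radius $\epsilon/2$ centred at the vertices of a unit equilateral triangle. For small $\epsilon$ we thus have

$$
\iint\phi(x-y)u(x)u(y)\le\frac35\Big(\int u\Big)^2\ \ \text{for radial }u\ge0,\qquad\iint_{G\times G}\phi(x-y)\ge\frac23|G|^2. \tag{34}
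$$

For i) and ii), take $f=\kappa\phi$. Radial densities have energy at least $-\frac3{10}\kappa\lambda^2$, whereas

$$\mathscr E(\lambda1_G/|G|)\le|G|^{1-m}\lambda^m-\tfrac13\kappa\lambda^2.$$

In both cases $\lambda^m\le\lambda^2$. So for large $\kappa$ we have $I_\lambda<0$, and no radial density is a minimum. Condition (S.2) follows in case i) from the result of [12] recalled in II.1, and in case ii) from Lemma II.1.

For iii), let $r_k=e^{k^2}$ and $m_k=c\,k!/r_k$, with $c$ such that $\sum m_k=1$. Take

$$f=\sum_k\kappa_k\,\phi(\cdot/r_k),\qquad\kappa_k=m_kr_k^{-N}\Big/\!\int\phi.$$

This kernel satisfies (15) and has finite moments of all orders $s<1$. By Lemma II.1, (S.2) holds for large $\lambda$.

Let $u_k=b1_{r_kG}$ and $\lambda=\int u_k$, so that $\kappa_k\lambda^2\asymp m_k\lambda$. In (18), the terms of $f$ of index $i\ne k$ contribute to $\mathscr F(u_k)$ at most

$$Cr_k^{N-1}\sum_{i<k}m_ir_i+Cr_k^N\sum_{i>k}m_i=o(m_k\lambda).$$

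By (34), $\mathscr F(u_k)\le\frac12m_kb\lambda-\frac13\kappa_k\lambda^2+o(m_k\lambda)$.

On the other hand $W(t)\ge ct(b-t)^2$ on $[0,b]$. Hence $W(t)+\frac12m_kt^2\ge(\frac12m_kb-Cm_k^2)t$ for all $t\ge0$. Keeping only the term of index $k$ in (18), we find for every radial $u$ of mass $\lambda$

$$\mathscr F(u)\ge\tfrac12m_kb\lambda-\tfrac3{10}\kappa_k\lambda^2-Cm_k^2\lambda.$$

For large $k$ this exceeds $\mathscr F(u_k)$. ∎
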